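# PAC Learnability under Accumulating Performative Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kirev, Baltadzhiev and Konstantinov showed that a sample collected before deployment suffices to learn a classifier whose predictions shift the labels linearly. Their distribution map can be applied again to its own output, and we ask how many successive deployments the one sample can support. For drifts with non-negative slopes we find the minimax rate for evaluating all sequences of $T$ classifiers from any VC class. It is governed by the VC dimension of $K$-fold unions, where $K$ is bounded by the *ratio* of the rates at which the two predictions overwrite a label, however slow both rates are. We also determine exactly which linear drifts preserve PAC learnability with a sample size independent of $T$. Finally, we prove a dichotomy for every response with finitely many hidden states. For halfspaces in dimension at least four, evaluating all sequences takes either a number of samples independent of $T$ or of order $T\log T$. Which case holds is decidable, whereas the corresponding question about learning is undecidable.

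## 1 Introduction

Predictions can change the outcomes they concern (Perdomo et al., 2020). Kirev et al. (2025) gave a PAC formulation of this phenomenon, in which deploying a classifier $h$ turns a distribution $\mathcal D$ into $\tilde{\mathcal D}(h,\mathcal D)$. When the conditional label probability changes linearly, they estimate the resulting risk without bias from a sample of $\mathcal D$. Minimizing this *performative empirical risk* (PER) learns every VC class.

Their guarantee covers one deployment. A patient, however, receives many prognoses, and each acts on the condition left by the earlier ones. The original sample still gives an unbiased estimate of the risk of any sequence of classifiers. But a learner who chooses $T$ classifiers has $T$ opportunities to overfit. Must the sample grow with $T$?

For a class of VC dimension $d$, treating the sequence as one large hypothesis gives a sample size of order $dT\log T$. A contraction argument replaces $T$ by the mixing time of the labels. We show that neither quantity governs the problem.

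**Contributions** First, for drifts with non-negative slopes, we prove that PER has error $O(\sqrt{V_K/n})$ simultaneously over all sequences (Section 4.2). Here $V_K$ is the VC dimension of $K$-fold unions of hypotheses, and $K$ is an explicit function of the slopes and the horizon. We prove a matching lower bound for every class (Section 4.3). It holds for evaluation under all intercepts, and for learning under the worst-case intercepts.

Next, we list all linear drifts under which every VC class is learnable from a sample of size independent of $T$ (Section 4.4). The placebo model of Kirev et al. is exceptional. Up to exchanging the labels, it is the only linear drift for which learning is always horizon-free although evaluation is not.

Finally, we allow each individual to respond through an arbitrary finite-state hidden process (Section 5). We prove the dichotomy stated in the abstract, with an explicit criterion separating the two cases.

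## 2 Related Work

**Performative Prediction** Brown et al. (2022) introduced stateful distribution maps and studied the convergence of retraining. Kim and Perdomo (2023) studied one-step effects of predictions on outcomes. The closest statistical work after Kirev et al. is that of Rodemann et al. (2026). They prove generalization bounds for strongly convex losses under unknown Wasserstein-Lipschitz maps, and control the accumulated shift by a geometric sum over the rounds. Our assumptions differ from theirs: the map is known, while the loss is zero-one and the classifiers may change arbitrarily between rounds. In this setting we remove the dependence on the contraction rate and obtain matching lower bounds.

**Reusing a Sample across Policies** Kearns et al. (1999) and Ng and Jordan (2000) evaluate a whole policy class on one set of simulations, with bounds that grow with the horizon. Like Ng and Jordan, we fix the randomness of the dynamics in advance. We also share it among all individuals and read it backwards in time, as in coupling from the past (Propp and Wilson, 1996).

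**Automata and Products of Stochastic Matrices** Aaronson et al. (2019) proved that the sensitivity of a regular language is either bounded or linear. Section 5 rests on a counterpart for probabilistic automata. Our criterion adapts the classical identity $ese=e$ of locally trivial semigroups. Wolfowitz (1963) treated the case in which every product of the transition matrices is ergodic, which we do not assume. We use the factorization forests of Simon (1990), previously applied to probabilistic automata by Fijalkow et al. (2012).

## 3 Framework

### 3.1 Basic Setup

Let $\mathcal X=\mathbb R^p$ and $\mathcal Y=\{-1,1\}$. We identify a classifier with the set where it predicts $1$, and say that it *flags* those points. For a class $\mathcal H$, let $\mathcal U_k$ consist of the unions of $k$ members of $\mathcal H$, with repetition allowed. Let $V_k$ be its VC dimension. Throughout, $1\le d:=V_1<\infty$, and we make the usual measurability assumptions. By Blumer et al. (1989, Lemma 3.2.3),
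$$V_{jk}\le 2j\log_2(3j)\,V_k\le 4j^2V_k. \tag{1}$$
Thresholds have $V_k=1$ and intervals have $V_k=2k$. Halfspaces with $p\ge4$ have $V_k=\Theta(pk\log 2k)$ (Csikós et al., 2018). Our halfspaces may be open or closed, and include the two constant classifiers.

**Schedules** A *schedule* is a sequence $\mathbf h=(h_1,\dots,h_T)\in\mathcal H^T$. An individual with features $x$ receives the word of predictions $h_1(x)h_2(x)\cdots$, and its features do not change. For a word $w=w_1\cdots w_t$ over $\{+,-\}$, let $F_y(w)$ be the probability that an individual with initial label $y$, after receiving $w$, has a label different from $w_t$. The risk in round $t$ and its empirical version are
$$\mathrm{PR}_t(\mathbf h)=\mathbb E_{\mathcal D}\,F_Y\big(h_1(X)\cdots h_t(X)\big),\qquad \widehat{\mathrm{PR}}_t(\mathbf h)=\frac1n\sum_{i=1}^nF_{Y_i}\big(h_1(X_i)\cdots h_t(X_i)\big),$$
where the $(X_i,Y_i)$ are i.i.d. from $\mathcal D$. For a probability vector $\lambda$ on $\{1,\dots,T\}$, put $\mathrm{PR}_\lambda=\sum_t\lambda_t\mathrm{PR}_t$, and define $\widehat{\mathrm{PR}}_\lambda$ likewise.

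**PAC Learnability** The minimax errors of evaluation and of learning are
$$\mathsf{Eval}(n,T)=\sup_\lambda\inf_{\hat R}\sup_{\mathcal D}\ \mathbb E\sup_{\mathbf h\in\mathcal H^T}\big|\hat R(\mathbf h)-\mathrm{PR}_\lambda(\mathbf h)\big|,$$
$$\mathsf{Learn}(n,T)=\sup_\lambda\inf_{\hat{\mathbf h}}\sup_{\mathcal D}\ \mathbb E\Big[\mathrm{PR}_\lambda(\hat{\mathbf h})-\inf_{\mathbf h\in\mathcal H^T}\mathrm{PR}_\lambda(\mathbf h)\Big].$$
The estimator $\hat R$ and the schedule $\hat{\mathbf h}\in\mathcal H^T$ are possibly randomized functions of the sample. Minimizing $\hat R$ shows that $\mathsf{Learn}\le2\,\mathsf{Eval}$. An *improper* learner may use classifiers outside $\mathcal H$.

**Definition 3.1.** The class $\mathcal H$ is *horizon-free learnable* if $\sup_T\mathsf{Learn}(n,T)\to0$ as $n\to\infty$.

**Definition rationale** By Markov's inequality, this is an agnostic PAC guarantee whose sample size depends on neither $T$ nor $\lambda$. The weights cover average, discounted and final-round risk. As in Kirev et al., the learner knows the response but not $\mathcal D$.

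### 3.2 Accumulating Linear Drift

A linear posterior drift is a pair of maps from $[0,1]$ to itself,
$$g_+(\eta)=a_1\eta+a_2,\qquad g_-(\eta)=a_3\eta+a_4 .$$
Iterating the distribution map gives $\mathcal D_t=\tilde{\mathcal D}(h_t,\mathcal D_{t-1})$ with $\mathcal D_0=\mathcal D$. The probability $\eta_t(x)$ of label $1$ then satisfies
$$\eta_t(x)=g_{h_t(x)}\big(\eta_{t-1}(x)\big).$$
Since compositions of affine maps are affine, $\mathrm{PR}_t(\mathbf h)$ is exactly the error of $h_t$ on $\mathcal D_t$. The estimator $\widehat{\mathrm{PR}}_1$ is the PER of Kirev et al.

**Example instantiations** Their *placebo* model is $(a_1,a_2,a_3,a_4)=(1-a,a,1,0)$. Their *traffic* model is $(a,0,1-b,b)$.

## 4 PAC Learnability under Accumulating Linear Drift

In Sections 4.1–4.3 the slopes are non-negative. Exchanging the two labels and complementing $\mathcal H$ if necessary, we assume $0\le a_1\le a_3\le1$. Write
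$$g_+(\eta)=a_1\eta+(1-a_1)\pi_+,\qquad g_-(\eta)=a_3\eta+(1-a_3)\pi_-,$$
with $\pi_\pm\in[0,1]$. The central quantity is
$$K=\Big\lceil 1+(a_3-a_1)\sum_{j=0}^{T-1}a_3^{\,j}\Big\rceil .$$
If $a_1=a_3$, then $K=1$. If $a_3<1$, then $K\le\lceil(1-a_1)/(1-a_3)\rceil$ for every $T$.

### 4.1 Performative Empirical Risk of a Schedule

Give the rounds independent types, shared by all individuals:

- With probability $1-a_3$, round $s$ is *global*. It overwrites an individual's value by $\pi_{w_s}$.
- With probability $a_3-a_1$, it is *selective*. It overwrites the value by $\pi_+$ if $w_s=+$, and otherwise does nothing.
- With probability $a_1$, it is *idle* and does nothing.

Let $\xi_t$ be the value after round $t$, starting from $\xi_0=\mathbf 1\{y=1\}$. The next lemma shows that the whole history acts through one random union of few hypotheses.

**Lemma 4.1.** *We have $F_y(w)=\frac12-w_t(\mathbb E\xi_t-\frac12)$. Moreover, there is a set of rounds $I_t$, determined by the types, such that*
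$$\xi_t=\begin{cases}\pi_+&\text{if } w_s=+\text{ for some }s\in I_t,\\ \pi_-&\text{otherwise, if a global round has occurred},\\ \xi_0&\text{otherwise.}\end{cases}$$
*For all $t\le T$, the size $|I_t|$ is stochastically dominated by one integer random variable $J\ge1$ with $\mathbb EJ\le K$.*

### 4.2 Generalization Bounds

**Theorem 4.1.** *There is a universal constant $C$ such that, for every $\mathcal H$, $\mathcal D$, $n$ and $T$,*
$$\mathbb E\,\sup_{t\le T}\ \sup_{\mathbf h}\big|\widehat{\mathrm{PR}}_t(\mathbf h)-\mathrm{PR}_t(\mathbf h)\big|\le C\sqrt{V_K/n}.$$
*This includes $T=\infty$ whenever $K$ is finite.*

**Corollary 4.1.** *If $\hat{\mathbf h}$ minimizes $\widehat{\mathrm{PR}}_\lambda$, then with probability at least $1-\delta$,*
$$\mathrm{PR}_\lambda(\hat{\mathbf h})\le\inf_{\mathbf h}\mathrm{PR}_\lambda(\mathbf h)+2C\sqrt{\frac{V_K}{n}}+\sqrt{\frac{2\ln(1/\delta)}{n}}.$$

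For slopes $(0.998,0.999)$, labels persist for hundreds of rounds, yet $K\le2$. Unlimited deployments then need only a constant factor more data than the usual VC bound. For slopes $(0.9,0.999)$, labels are forgotten faster, but $K$ reaches $100$.

### 4.3 Lower Bounds

**Theorem 4.2.** *There is a universal $c>0$ such that, for every $\mathcal H$, $n$, $T$ and all $\pi_\pm$,*
$$\mathsf{Eval}(n,T)\ge c\,a_3\min\big\{1,\sqrt{V_K/n}\big\}.$$
*When $\pi_+=\pi_-=\frac12$, the same bound holds for $\mathsf{Learn}(n,T)$, even for improper learners.*

For $a_3\ge\frac12$, the upper and lower bounds thus agree up to universal constants. Some factor like $a_3$ is necessary: if both slopes vanish and $\pi_\pm=\frac12$, every schedule has risk $\frac12$.

The need for $V_K$ samples in learning is not special to $\pi_\pm=\frac12$.

**Proposition 4.1.** *Let $a_1<a_3$ and $0<\pi_+<1$. There is $c>0$, depending only on $\pi_+$, such that $\mathsf{Learn}(n,T)\ge c$ whenever $K\ge1/c$ and $n\le cV_K$. This holds for every $\mathcal H$, even for improper learners.*

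*For the traffic model, where $\pi_+=0$ and $\pi_-=1$, the same conclusion holds for proper learning of singletons.*

Combining this with Theorem 4.1 gives a characterization for drifts in which a negative prediction has no effect.

**Corollary 4.2.** *If $a_1<a_3=1$ and $0<\pi_+<1$, then $\mathcal H$ is horizon-free learnable if and only if $\sup_kV_k<\infty$.*

Under such a drift, thresholds remain learnable and intervals do not.

### 4.4 Drifts that Preserve Learnability

We now allow all slopes in $[-1,1]$.

**Theorem 4.3.** *A linear drift makes every class of finite VC dimension horizon-free learnable if and only if at least one of the following holds:*

1. *$\max\{|a_1|,|a_3|\}<1$.*
2. *$a_1=a_3$.*
3. *For some $a\in(0,1]$, the drift is the placebo model $(1-a,a,1,0)$ or its mirror image $(1,0,1-a,0)$.*

*In cases 1 and 2, $\sup_T\mathsf{Eval}(n,T)=O(\sqrt{d/n})$, with a constant depending on the drift. In case 3, there is a class with $d=2$ for which $\sup_T\mathsf{Eval}(n,T)$ does not tend to zero.*

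## 5 Learnability under Other Performative Responses

Individuals may remember more than their current label, such as the stage of a disease or their trust in a forecaster. A *finite-state response* consists of a finite set of hidden states, each carrying a label, two initial distributions $\iota_{\pm1}$, and two stochastic matrices $P_\pm$. An individual with initial label $y$ starts from $\iota_y$ and moves according to $P_b$ on receiving prediction $b$. The sample still reveals only $(X,Y)$. Linear drifts are the case in which the state is the label.

**Definition 5.1.** A response is *resilient* if, for each $y$ and all words $w,u,v,z$ with $|u|=|v|\ge1$ and $|z|\ge1$,
$$F_y(w\,u^k\,v\,u^k\,z)-F_y(w\,u^{2k+1}z)\to0\qquad\text{as }k\to\infty .$$

In words, one deviation in the middle of a long periodic stretch is forgotten. Resilience permits permanent effects of early predictions, as well as periodic behaviour. It concerns only periodic words and requires no rate, but it has a uniform consequence.

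**Theorem 5.1.** *A finite-state response is resilient if and only if there are $C$ and $\rho<1$ such that*
$$|F_y(wvz)-F_y(wv'z)|\le C\rho^L\quad\text{whenever }|v|=|v'|\text{ and }|w|,|z|\ge L\ge1. \tag{2}$$
*Resilience is decidable when all the probabilities are rational.*

Stochasticity matters here. For general matrices, decay along every periodic word does not imply uniform decay (Bousch and Mairesse, 2002).

**Theorem 5.2.** *Fix a finite-state response. The constants below depend only on it.*

1. *If it is resilient, then $\mathsf{Eval}(n,T)\le C\sqrt{d/n}$ for all $\mathcal H$, $n$ and $T$.*
2. *Otherwise, let $\mathcal H$ contain the constants, be closed under negation, and have $d\ge2$. For all $n$ and all $T\ge T_0$,*
$$c\min\big\{1,\sqrt{V_T/n}\big\}\le\mathsf{Eval}(n,T)\le C\sqrt{dT\log(2T)/n}.$$

*PER attains both upper bounds.*

For halfspaces with $p\ge4$, evaluation to small error $\epsilon$ therefore takes either $O(p/\epsilon^2)$ or $\Theta(pT\log T/\epsilon^2)$ samples. No finite-state response gives an intermediate growth such as $\log T$ or $\sqrt T$.

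For learning, no effective extension of Theorem 4.3 to these responses exists.

**Proposition 5.1.** *Let $p\ge2$. It is undecidable whether halfspaces in $\mathbb R^p$ are horizon-free learnable under a given rational finite-state response.*

## 6 Conclusion

Under linear drift with non-negative slopes, the cost of reusing a pre-deployment sample is set by the asymmetry between the two predictions and by the unions the class can form. For finite-state responses, the cost of evaluating schedules of halfspaces is either bounded in the horizon or as large as the naive bound.

Two quantitative questions remain open. Our learning rate is sharp for the worst-case intercepts, but we have not found its dependence on the accuracy for each fixed pair of intercepts. For negative slopes, we have classified learnability but have not found the sharp rate for each class.

---

# Supplementary Material

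- Appendix A gives three auxiliary lemmas. The first two are standard.
- Appendix B proves the results of Section 4.
- Appendix C proves the results of Section 5, independently of Appendix B.

## A Auxiliary Lemmas

Write $\mathbb P_n-\mathbb P$ for the difference between the empirical and the true mean.

**Lemma A.1.** *Let $\mathcal G$ have VC dimension at most $v$, where $v\ge1$, and fix $\psi:\mathcal Y\times\{\pm1\}^k\to[-B,B]$. Then*
$$\mathbb E\sup_{h_1,\dots,h_k\in\mathcal G}\big|(\mathbb P_n-\mathbb P)\,\psi(Y,h_1(X),\dots,h_k(X))\big|\le CB\sqrt{vk\log(2k)/n}.$$

*Proof.* Under any probability measure, $\mathcal G$ has a cover of size $(C/\tau)^v$ at disagreement probability $\tau$ (Haussler, 1995). Taking $\tau=\epsilon^2/(4k)$ gives an $L_2$ cover of the composed class, of radius $\epsilon B$ and log-size at most $vk\log(4Ck/\epsilon^2)$. Apply symmetrization and Dudley's entropy integral. ∎

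**Lemma A.2 (Assouad's method).** *Let $\sigma$ be uniform on $\{\pm1\}^m$. Let $\Gamma\subseteq[-1,1]^m$ be finite, with $\mathbb E\max_{G\in\Gamma}\langle\sigma,G\rangle\ge\beta m$ for some $\beta>0$. Given $2m$ distinct points $e_{i,b}\in\mathcal X\times\mathcal Y$, indexed by $i\le m$ and $b=\pm1$, put*
$$\epsilon=\frac\beta3\min\big\{1,\sqrt{m/n}\big\},\qquad \mathcal D_\sigma(e_{i,b})=\frac{1+\epsilon b\sigma_i}{2m},\qquad \Phi_\sigma(G)=\frac\epsilon m\langle\sigma,G\rangle .$$
*Every vector $\hat G\in[-1,1]^m$ and every estimator $\hat\Phi$ computed from $n$ samples of $\mathcal D_\sigma$ satisfy*
$$\mathbb E\big[\max_\Gamma\Phi_\sigma-\Phi_\sigma(\hat G)\big]\ge\epsilon\beta/2,\qquad \mathbb E\max_\Gamma|\hat\Phi-\Phi_\sigma|\ge\epsilon\beta/4 .$$

*Proof.* Flipping $\sigma_i$ changes one observation by KL divergence $\frac\epsilon m\ln\frac{1+\epsilon}{1-\epsilon}\le4\epsilon^2/m$. Pinsker's inequality gives $\mathbb E[\sigma_i\hat G_i]\le\epsilon\sqrt{2n/m}\le\beta/2$, which proves the first claim. For the second, apply the first to a maximizer of $\hat\Phi$ over $\Gamma$. ∎

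**Lemma A.3.** *Let $0\le a_1\le a_3$ and $0<\delta<\frac12$. There are $K_\delta,c_\delta>0$, depending only on $\delta$, with the following property. If $K\ge K_\delta$, there are positive integers $t\le T$, $r$ and $k$ with*
$$a_3^t\ge1-\delta,\qquad a_1^r\le\delta,\qquad kr\le\delta t,\qquad V_k\ge c_\delta V_K .$$

*Proof.* Let $\tau=\min\{T,1/(1-a_3)\}$, so that $\tau\ge(1-a_1)\tau\ge K-2$. Take
$$t=\lfloor\delta\tau\rfloor,\qquad r=\Big\lceil\frac{\ln(1/\delta)}{1-a_1}\Big\rceil,\qquad k=\lfloor\delta t/r\rfloor .$$
The first three inequalities follow from $a_3^t\ge1-t(1-a_3)$, from $a_1^r\le e^{-r(1-a_1)}$, and from the choice of $k$. Since $r\le(1+\ln(1/\delta))/(1-a_1)$, we have $k\ge c'_\delta K$ once $K$ is large. Now use (1). ∎

The *block schedule* of a union $h_1\cup\dots\cup h_k$ deploys each $h_i$ for $r$ consecutive rounds and then keeps $h_k$. It never flags a point outside the union. It flags each point inside at least $r$ times in the first $\delta t$ rounds.

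## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

Prediction $+$ overwrites the value by $\pi_+$ with probability $1-a_1$. Prediction $-$ overwrites it by $\pi_-$ with probability $1-a_3$. Hence $\mathbb E\xi_s=g_{w_s}(\mathbb E\xi_{s-1})$, which gives the formula for $F_y$.

Let $I_t$ consist of the last global round up to $t$ and the selective rounds between it and $t$. If no global round has occurred, let it consist of all selective rounds up to $t$. The formula for $\xi_t$ follows from the update rules.

Read the types backwards from $t$, and extend them to an i.i.d. sequence of length $T$. Let $J$ be one plus the number of selective terms before the first global term. Then $|I_t|\le J$, and the law of $J$ does not depend on $t$. Term $j+1$ is counted with probability $a_3^j(a_3-a_1)$, so $\mathbb EJ\le K$. ∎

### B.2 Proof of Theorem 4.1 and Corollary 4.1

**Step 1.** Condition on the types, and let $U=\bigcup_{s\in I_t}h_s$. By Lemma 4.1, the loss $\frac12-h_t(x)(\xi_t-\frac12)$ equals $\psi(y,h_t(x),U(x))$ for one of two fixed $[0,1]$-valued functions $\psi$.

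Let $Z_j$ be the supremum of $|(\mathbb P_n-\mathbb P)\psi(Y,h(X),U(X))|$ over both functions $\psi$ and all $h,U\in\mathcal U_j\cup\{\emptyset\}$. Then $Z_j$ is non-decreasing in $j$, and Lemma A.1 gives $\mathbb EZ_j\le C\sqrt{V_j/n}$.

**Step 2.** Average over the types. For every sample, every $t\le T$ and every schedule,
$$|\widehat{\mathrm{PR}}_t(\mathbf h)-\mathrm{PR}_t(\mathbf h)|\le\sum_j\Pr[J=j]\,Z_j .$$
The right side depends on neither $t$ nor $\mathbf h$. By (1),
$$\mathbb E\sqrt{V_J}\le2\sqrt{V_K}\;\mathbb E\lceil J/K\rceil\le4\sqrt{V_K},$$
which proves the theorem.

**Step 3.** Changing one observation changes the supremum in the theorem by at most $1/n$. The excess risk of an empirical minimizer is at most twice that supremum. McDiarmid's inequality gives the corollary. ∎

### B.3 Proof of Theorem 4.2

Assume $a_3>0$, and write $\alpha_+=a_1$ and $\alpha_-=a_3$. Composing the affine maps gives
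$$F_y(w_1\cdots w_s)=A(w_1\cdots w_s)-\frac y2\,w_s\prod_{j\le s}\alpha_{w_j},$$
where $A$ does not depend on $y$. If $\pi_\pm=\frac12$, then $A\equiv\frac12$.

For distinct points $x_1,\dots,x_m$, use the distributions of Lemma A.2 with $e_{i,b}=(x_i,b)$. Any schedule, proper or not, has
$$\mathrm{PR}_\lambda(\mathbf h)=A_{\mathbf h}-\tfrac12\Phi_\sigma(G_{\mathbf h}),\qquad G_{\mathbf h,i}=\sum_s\lambda_s\,h_s(x_i)\prod_{j\le s}\alpha_{h_j(x_i)}\in[-a_3,a_3].$$
Here $A_{\mathbf h}$ is known and independent of $\sigma$, and it equals $\frac12$ when $\pi_\pm=\frac12$. Both claims therefore follow from Lemma A.2 once we verify its hypothesis.

**Case 1: $K\ge K_{1/6}$.** Apply Lemma A.3 with $\delta=\frac16$. Let $\lambda$ be uniform on the first $t$ rounds, and take $m=V_k$ points shattered by $\mathcal U_k$. Given $\sigma$, use the block schedule of a union containing exactly those $x_i$ with $\sigma_i=1$.

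These points have $|G_{\mathbf h,i}|\le2\delta=\frac13$. The others have $G_{\mathbf h,i}\le-a_3^t\le-\frac56$. So the hypothesis holds with $\beta=\frac14$, and $m\ge c_\delta V_K$.

**Case 2: $K<K_{1/6}$.** Put all the weight on round one, and take $m=d$ points shattered by $\mathcal H$. The vectors $G_{\mathbf h}/a_3$ range over $\{-1,a_1/a_3\}^m$, so the hypothesis holds for them with $\beta=\frac12$. By (1), $m\ge cV_K$. ∎

### B.4 Proof of Proposition 4.1

**Step 1: the instance.** Let $q=\min\{\pi_+,1-\pi_+\}$, and apply Lemma A.3 with $\delta=q^2/8$. Let $\lambda$ be uniform on the first $t$ rounds, and let $X$ be uniform on $m=V_k$ points shattered by $\mathcal U_k$. Give each point a deterministic label, chosen independently to be $1$ with probability $q$.

**Step 2: the learner.** The word given to a point absent from the sample is independent of that point's label. With probability at least $1-\delta$, none of the first $t$ rounds is global. For any such sequence of types, the average of $\xi_s$ over the unknown label is $q$ or $\pi_+$. Either prediction then has loss at least $q$. The learner's expected risk is therefore at least $q-\delta-n/m$.

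**Step 3: the comparator.** Use the block schedule of a union containing exactly the positively labelled points. A negatively labelled point has loss at most $\delta$ in each round up to $t$. For a positively labelled point and $\delta t<s\le t$, we have $\xi_s=\pi_+$ with probability at least $1-2\delta$, so its loss is at most $1-q+2\delta$.

The comparator's expected risk is thus at most $q(1-q)+3\delta$. The expected excess risk is at least $q^2-4\delta-n/m$, which is at least $q^2/4$ when $n\le q^2m/4$.

**Step 4: the traffic model.** For singletons, $V_k=k$. Take $\delta=\frac18$ and put all the weight on round $t$. Let $X$ be uniform on $k$ points drawn independently from a continuous distribution, all labelled $1$.

A proper learner almost surely never flags an unseen support point. Such a point has loss $1$, so the learner's risk is at least $1-n/k$. The comparator flags each point for $r$ rounds and then deploys a singleton outside the support. Its risk is at most $2\delta=\frac14$. ∎

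### B.5 Proof of Theorem 4.3

**Step 1: cases 1 and 2.** In case 1, a common suffix of length $L$ shrinks differences in $\eta$ by a factor of $\max\{|a_1|,|a_3|\}^L$ or smaller. If $a_1=a_3=\pm1$, the intercepts are forced and $g_+=g_-$. In both situations (2) holds, so Theorem 5.2(1) applies.

**Step 2: the placebo model.** Here $\eta_s(x)$ is non-decreasing in $s$ under every schedule. Fix $\epsilon>0$, choose $r\ge1$ with $(1-a)^r\le\epsilon$, and let $N=r\lceil1/\epsilon\rceil$. We claim that every schedule can be made constant from round $N$ on, at a cost of at most $2\epsilon$.

Assume $T>N$. Some block $\{s_0+1,\dots,s_0+r\}\subseteq\{1,\dots,N\}$ has weight at most $\epsilon$. Put
$$\Lambda(h)=\mathbb E\big[\mathbf 1\{h(X)=-1\}\,\eta_{s_0}(X)\big].$$
By monotonicity, $\mathrm{PR}_s(\mathbf h)\ge\Lambda(h_s)$ for $s>s_0$. Let $h$ minimize $\Lambda$ among $h_{s_0+1},\dots,h_T$, and deploy it in every round after $s_0$. Unflagged points keep the value $\eta_{s_0}$. After the block, flagged points have $\eta_s\ge1-\epsilon$. Every round after the block therefore has risk at most $\Lambda(h)+\epsilon$, which proves the claim.

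The weighted loss of such a schedule is a fixed function of $Y$ and $N$ hypothesis values. By Lemma A.1, minimizing PER over these schedules has expected excess risk at most
$$2\epsilon+C\sqrt{dN\log(2N)/n},$$
for all $T$ and $\lambda$. So every VC class is horizon-free learnable.

On the other hand, $K=\lceil1+aT\rceil$. For intervals, Theorem 4.2 gives $\sup_T\mathsf{Eval}(n,T)\ge c$ for every $n$. The mirror image follows by exchanging the labels.

**Step 3: necessity.** Suppose none of the three cases holds. After exchanging the labels if needed, $|a_3|=1$ and $g_+\ne g_-$. Take the class of singletons, all initial labels $1$, an even $T$, and all the weight on round $T$. A point that is never flagged has loss $1$.

There are $c>0$, independent of $T$, and at least $T/2-1$ rounds $s<T$ such that a point flagged only in round $s$ has loss $1-c$:

- If $g_-(\eta)=\eta$, then $g_+(1)<1$, since cases 2 and 3 are excluded. Every $s<T$ works, with $c=1-g_+(1)$.
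- If $g_-(\eta)=1-\eta$, choose $e\in\{0,1\}$ with $c=|g_+(e)-g_-(e)|>0$. An unflagged point enters every second round with value $e$. Flagging it in such a round creates a deviation of $c$, which $g_-$ preserves.

Let $X$ be uniform on $m=T/2-1$ points drawn independently from a continuous distribution. Flag each once in a suitable round, and use singletons outside the support in the other rounds. This has risk $1-c$. A proper learner almost surely flags no unseen support point, so its risk is at least $1-n/m$. Letting $T\to\infty$ gives $\sup_T\mathsf{Learn}(n,T)\ge c$. ∎

## C Proofs for Section 5

For a word $w=w_1\cdots w_t$, let $P_w=P_{w_1}\cdots P_{w_t}$. Let $\ell_b$ be the indicator vector of the states whose label differs from $b$. For nonempty $w$, put $f_w=P_w\ell_{w_t}$. Then $F_y(w)=\iota_yf_w$ and $P_bf_w=f_{bw}$.

On the span of the vectors $f_w$, define the seminorm
$$\|\phi\|=\sup_{y,w}|\iota_yP_w\phi|,$$
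where $w$ may be empty. Let $W$ be the quotient by its null space. This is a finite-dimensional normed space, on which every $P_w$ acts with norm at most one.

Write $\Pi_u=\lim_kP_u^k$ when the matrix limit exists. It lies in the linear span of the matrices $P_w$, and it also acts on $W$ with norm at most one. On that span, the operator norm on $W$ is at most a constant times any fixed matrix norm. Below, operator norms and identities refer to $W$.

### C.1 Proof of Theorem 5.1

Taking limits in Definition 5.1 shows that resilience implies
$$\Pi_uP_v\Pi_u=\Pi_u\qquad\text{whenever }|u|=|v|\ge1\text{ and }\Pi_u\text{ exists.} \tag{3}$$
Clearly (2) implies resilience. We prove that (3) implies (2), so that all three conditions are equivalent.

**Step 1: long words contain a nearly idempotent factor.** Call a nonempty word $u$ *$\delta$-settled* if $\Pi_u$ exists and $\|P_u-\Pi_u\|\le\delta$. We claim that every sufficiently long word has a $\delta$-settled contiguous factor.

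Let $p_0$ be the smallest positive entry of $P_\pm$. Suppose that $u=u_1\cdots u_m$ with $m\ge2$ and $|u_i|\le R$. Suppose also that all the $P_{u_i}$ have the same support $E$, and that $E$ is idempotent as a Boolean matrix.

Then $E$ is a transitive relation. It is therefore complete on each closed communicating class, and every state has an edge into such a class. Since $P_u$ also has support $E$, the limit $\Pi_u$ exists. Every positive entry of $P_{u_i}$ is at least $p_0^R$.

Put $\zeta=(1-p_0^R)^{\lfloor m/2\rfloor}$. From a common state, run one chain along $u$ and another along $u^k$, identically for the first $\lfloor m/2\rfloor$ factors. Except with probability $\zeta$, both have then entered the same closed class, which they never leave. Their last $\lfloor m/2\rfloor$ factors also coincide, and each of these couples the chains with probability at least $p_0^R$.

Corresponding rows of $P_u$ and $P_u^k$ are thus within $2\zeta$ in total variation, for every $k$. So $u$ is $\delta$-settled once $m$ exceeds a bound depending only on $R$, $\delta$ and the response.

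Simon's theorem states the following. For every morphism from nonempty words to a finite semigroup, there is $N$ such that every word has a factorization tree of height at most $N$. The leaves are letters, and each internal node is the concatenation of its children. If a node has more than two children, they all have the same idempotent image.

Apply it to the morphism sending $w$ to the support of $P_w$. In a word with no $\delta$-settled factor, a node whose children have bounded length has a bounded number of children. By induction on the height, the word has bounded length. This proves the claim.

**Step 2: the middle of a word is forgotten uniformly.** Let $\Pi=\Pi_u$ and $\Pi'=\Pi_{u'}$. Replacing the words by powers, assume $|u|=|u'|=q$. Applying (3) to powers of $u$ gives $\Pi P_w\Pi=\Pi$ whenever $|w|$ is a positive multiple of $q$. The same holds for $\Pi'$.

Given $|v|=|v'|$, choose $z$ so that $|vz|$ is a positive multiple of $q$. Use the words $v(u')^kz$ and $zu^kv'$, and let $k\to\infty$. This gives
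$$\Pi P_v\Pi'P_z\Pi=\Pi,\qquad \Pi'P_z\Pi P_{v'}\Pi'=\Pi' .$$
Consequently,
$$\Pi P_v\Pi'=\Pi P_v\Pi'P_z\Pi P_{v'}\Pi'=\Pi P_{v'}\Pi'. \tag{4}$$

Define
$$\omega(L)=\sup\big\{\|P_w(P_v-P_{v'})P_z\|:\ |v|=|v'|,\ |w|,|z|\ge L\big\}.$$
For large $L$, both $w$ and $z$ contain $\delta$-settled factors. Replacing these two factors by their limits changes the operator by at most $4\delta$, and makes it zero by (4). Hence $\omega(L)\to0$.

**Step 3: the decay is exponential.** We use the following fact twice. Suppose two linear maps act on a finite-dimensional space, and each vector's images under products of length $L$ tend to zero uniformly. Then all products of some fixed length have norm at most $\frac12$, so the decay is exponential.

Let
$$\nu(\phi)=\lim_{L\to\infty}\max_{|w|=L}\|P_w\phi\| .$$
The limit exists by monotonicity, and $\nu$ is a seminorm with $\nu(P_b\phi)\le\nu(\phi)$. Its kernel $W_0$ is therefore invariant. The fact gives
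$$\|P_w\phi\|\le C\rho^{|w|}\|\phi\|\qquad\text{for }\phi\in W_0. \tag{5}$$

Let $Q:W\to W/W_0$ be the quotient map. By equivalence of norms, $\|Q\phi\|\le C\nu(\phi)$. Let $\mathcal M$ be the span of the maps $Q(P_v-P_{v'})$ with $|v|=|v'|$. It is closed under right multiplication by $P_\pm$, and
$$\|Q(P_v-P_{v'})P_z\|\le C\omega(|z|)\to0 .$$
Applying the fact to $\mathcal M$ and using $\|Q(P_v-P_{v'})\|\le2$, we obtain
$$\|Q(P_v-P_{v'})P_z\|\le C\rho^{|z|}, \tag{6}$$
after increasing $C$ and $\rho<1$ if necessary.

For $\|\phi\|\le1$, inequality (6) lets us write $(P_v-P_{v'})P_z\phi$ as a bounded element of $W_0$ plus a vector of norm at most $C\rho^{|z|}$. By (5),
$$\|P_w(P_v-P_{v'})P_z\|\le C'\big(\rho^{|w|}+\rho^{|z|}\big).$$
Finally, $F_y(wvzb)=\iota_yP_wP_vP_zf_b$ for a letter $b$, and $\|f_b\|\le1$. This proves (2).

**Step 4: decidability.** The spans of the rows $\iota_yP_w$ and of the columns $f_w$ are computable by rational linear algebra, and hence so is the action on $W$. So is the span of the differences $P_v-P_{v'}$, which is the two-sided ideal generated by $P_+-P_-$.

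If the response is not resilient, enumerating pairs $u,v$ finds a violation of (3). The existence of $\Pi_u$ can be read from the support of $P_u$, and its value solves a rational linear system.

If the response is resilient, Step 3 gives an invariant subspace $W_0$ and a length $L$ at which all products have Euclidean operator norm at most $\frac12$, both on $W_0$ and on $\mathcal M$. Conversely, any such pair yields (5) and (6), and hence (2). For fixed $L$, the existence of $W_0$ is a first-order sentence over the reals, which is decidable by Tarski's theorem. Running the two searches in parallel decides resilience. ∎

### C.2 Proof of Theorem 5.2

**Step 1: upper bounds.** The upper bound in part 2 is Lemma A.1 with $k=T$.

For part 1, fix $t$. For a word $w$ of length $t$, let $w^{(L)}$ keep the first $L$ and the last $L$ letters and replace the others by $-$. Then
$$F_y(w)=F_y(w^{(1)})+\sum_{L\ge1}\big[F_y(w^{(L+1)})-F_y(w^{(L)})\big].$$
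The $L$th summand is a fixed function of $y$ and at most $2L+2$ letters. By (2), it is bounded by $C\rho^L$. Lemma A.1 bounds the expected uniform error in round $t$ by
$$C\sqrt{d/n}\,\Big(1+\sum_{L\ge1}\rho^L\sqrt{L\log(2L)}\Big).$$
This does not depend on $t$, and averaging with weights $\lambda$ proves part 1.

**Step 2: a vector that can be preserved or erased.** Suppose the response is not resilient, so that (3) fails for some $u,v$. Put $\Pi=\Pi_u$. On the range of $\Pi$, the operator $B=\Pi P_v\Pi$ has norm at most one and is not the identity.

Choose $\phi_0$ in that range so that $\phi=(I-B)\phi_0$ has norm one. Then $P_u\phi=\phi$. By the binomial theorem,
$$\Big\|\Big(\frac{I+B}2\Big)^r\phi\Big\|\le2^{-r}\sum_i\Big|\binom ri-\binom r{i-1}\Big|\;\|\phi_0\|\to0\qquad\text{as }r\to\infty .$$
The operators
$$M_j=P_u^j\,\frac{P_u+P_v}{2}\,P_u^j$$
converge to $(\Pi+B)/2$ as $j\to\infty$. We can therefore fix $r$, and then $j$, with $\|M_j^r\phi\|\le\frac14$.

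Changing the sign of $\phi$ if needed, fix $y$ and $w$ with $\iota_yP_w\phi\ge\frac34$. Also fix a finite expansion $\phi=\sum_lc_lf_{z_l}$. All these choices depend only on the response.

**Step 3: randomized schedules compute unions.** Given $h_1,\dots,h_k\in\mathcal H$ and an index $l$, form the following random schedule.

1. Give everyone the word $w$.
2. For each $i=1,\dots,k$, repeat the following $r$ times with independent fair coins. On heads, give $u^jvu^j$ to the points of $h_i$ and $u^{2j+1}$ to the rest. On tails, give everyone $u^{2j+1}$.
3. Give everyone $z_l$.

Every round deploys a constant, some $h_i$, or its negation. The length is at most $C_0k$, so we may take $k=\lfloor T/C_0\rfloor$.

Let $\Psi(x)$ be the final-round loss at $(x,y)$, averaged over the coins and summed over $l$ with coefficients $c_l$. Then
$$\Psi(x)=\iota_yP_wN_1\cdots N_k\phi ,$$
where $N_i=M_j^r$ if $x\in h_i$, and $N_i$ is a power of $P_u$ otherwise.

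Outside $\bigcup_ih_i$, every factor fixes $\phi$, so $\frac34\le\Psi(x)\le1$. Inside the union, consider the last $i$ with $x\in h_i$. The later factors fix $\phi$ and the earlier ones have norm at most one. Hence $|\Psi(x)|\le\|M_j^r\phi\|\le\frac14$, however many of the sets contain $x$.

**Step 4: the lower bound.** For each $l$, take a near-optimal estimator of the risk in the corresponding final round. Combine these estimators with the same coin averages and coefficients. When $Y=y$ almost surely, this estimates $\mathbb E\Psi(X)$ uniformly in $h_1,\dots,h_k$. Its expected error is at most $\sum_l|c_l|\cdot\mathsf{Eval}(n,T)$, up to an arbitrarily small slack.

Let $m=\lfloor V_k/2\rfloor\ge1$, and take $2m$ points $x_{i,\pm}$ shattered by $\mathcal U_k$. In Lemma A.2, set $e_{i,b}=(x_{i,b},y)$. Up to a known term, $\mathbb E_{\mathcal D_\sigma}\Psi$ equals $\Phi_\sigma(G)$, where
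$$G_i=\tfrac12\big(\Psi(x_{i,+})-\Psi(x_{i,-})\big).$$
A union containing exactly the points $x_{i,-\sigma_i}$ has $\sigma_iG_i\ge\frac14$ for all $i$. So Lemma A.2 applies with $\beta=\frac14$. By (1), $m\ge cV_T$. ∎

### C.3 Proof of Proposition 5.1

It is undecidable whether a rational probabilistic automaton $\mathcal A$ over two letters accepts some word with probability above a given rational threshold (Blondel and Canterini, 2003). By mixing with a constant automaton, we may take the threshold to be $\frac12$.

**Step 1: the response.** We describe a finite-state process whose states have costs. To turn it into a response, add a label to the state. In each round, redraw this label so that it differs from the prediction just received with probability equal to the cost.

If the first prediction is $-$, the individual enters an absorbing state of cost $\frac12$. Otherwise it enters a test phase of cost $1$ and reads predictions in pairs:

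- The pair $(-,+)$ marks the individual.
- The pair $(-,-)$ does nothing.
- A pair beginning with $+$ ends the test.

The individual passes if it is marked and its initial label was $1$, or if it is unmarked and its initial label was $-1$. If it fails, it enters an absorbing state of cost $1$. If it passes, it runs $\mathcal A$ on the remaining predictions, at cost $0$ in accepting states and cost $1$ elsewhere.

**Step 2: no word exceeds the threshold.** In this case $F_y(w)\ge\frac12$ for all $y$ and $w$. The all-negative schedule is optimal for every distribution and all weights, so no data are needed.

**Step 3: some word $z$ is accepted with probability $\frac12+\gamma$, where $\gamma>0$.** Let $X$ be uniform on $m$ points in convex position. Give them deterministic labels chosen by independent fair coins.

Halfspaces can start the test, mark exactly the positive points using $m$ pairs, end the test, and give everyone $z$. In round $T=2m+3+|z|$, this schedule has risk $\frac12-\gamma$. Put all the weight on that round.

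For any fixed word, at most one of the two initial labels passes the test. A learner therefore has expected loss at least $\frac12$ on each unseen point. Its expected excess risk is at least $\gamma-n/(2m)$. Letting $m\to\infty$ shows that halfspaces are not horizon-free learnable.

Thus halfspaces are horizon-free learnable exactly when no word exceeds the threshold. ∎
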